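\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\proof{\noindent{\bf Proof}\ \ }
\def\qed{\hfill \vrule height 7pt width 7pt depth 0pt\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\mutinf}{I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Capacity of Memoryless Multiple-Access Channels with Asymmetric Rate-Limited State Information at the Encoders Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

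\begin{abstract}
Two-user finite-alphabet multiple-access channels are considered, whose state is independent and identically distributed and is known to the receiver. Before transmission, each encoder receives its own rate-limited description of the state sequence. Single-letter characterizations are known when the descriptions come from fixed symbolwise quantizers, and when one description contains the other. For the general case, left open by Cemal and Steinberg, it is proved that no algorithm approximates the sum capacity to within any fixed additive constant. The input of the algorithm consists of the channel, whose alphabets may have any finite size, and of the two description rates. The main step is a converse, uniform in the block-length, which identifies the second-order term of a quadratic Gaussian description problem with a trace optimization over matrices of unbounded size. Uncomputability then follows from the theorem $\mathrm{MIP}^*=\mathrm{RE}$. The proof also shows that the empirical coordination region of the broadcast network is uncomputable.
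\end{abstract}

\section{Introduction and Literature Review}

In the uplink of a wireless network, the channel is measured at the base station, and the transmitters learn about it through control links of limited rate. Different transmitters receive different control messages, so that their channel state information (CSI) is asymmetric. One would like to know how much throughput can be obtained from two control links of given rates.

For a multiple-access channel (MAC) whose state is independent and identically distributed (i.i.d.) and known to the receiver, two versions of this question have been answered. Como and Y\"uksel \cite{CY} gave a single-letter capacity region for arbitrary asymmetric CSI, provided that it is produced by fixed quantizers acting on one state at a time. Cemal and Steinberg \cite{CS} optimized over quantizers acting on the whole state sequence, and gave a single-letter region provided that one transmitter's description is part of the other's. For block quantizers without such nesting they obtained inner and outer bounds, and the capacity region remained unknown.

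The present paper shows that this remaining problem has no computable solution. No algorithm, given a two-user channel and two description rates, can estimate the sum capacity to within one bit, or any other fixed constant. This excludes every characterization that can be evaluated numerically to a prescribed accuracy. It also excludes every computable sequence of outer bounds converging to the capacity. The channels involved are memoryless and have a single receiver. Their alphabets are finite, but are not bounded in advance.

The proof studies a source which is to be written as the sum of two reproductions, one for each description. To first order, it is optimal to split the space of source blocks into two orthogonal subspaces, and all splittings are equally good. A small reward for correlation between the reproductions breaks this tie. We prove that, to second order, no code does better than Gaussian coding with a suitable covariance matrix across the block. We then show that the search for the best such matrix can simulate the search for an entangled strategy in a two-player game.

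We now review related work. Single-user channels with coded CSI at the encoder go back to \cite{HE}. MACs with partial CSI are treated in \cite{DN,Jafar}, and \cite{SAYC} extends \cite{CY} to non-causal symbolwise CSI and, for the sum capacity, to noisy CSI. The description problem underlying \cite{CS} is the broadcast network of Cuff, Permuter and Cover \cite{CPC}, who also gave inner and outer bounds. Uncomputability of capacity is proved in \cite{EP} for channels whose state has memory and is driven by the input. Network coding is shown to be undecidable in \cite{Li}. The recent preprint \cite{Gauss} proves uncomputability for Gaussian networks, by way of an interference channel. Reference \cite{LALS} builds MACs from nonlocal games, and obtains undecidability when the transmitters share entanglement. None of these undecidability results is used here, and our terminals are entirely classical.

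The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}, combined with a game graph as in \cite{MRV}. The direct part uses the covering argument of El Gamal and Cover \cite{EGC}. That a little dependence between two encoders buys a much larger correlation is the effect exploited in \cite{NEL}. The converse draws on the wringing technique \cite{Dueck,Ahlswede,Kosut}, on Ozarow's auxiliary noisy observation \cite{Ozarow}, and on the derivatives of mutual information in Gaussian noise \cite{GSV,PP}.

The paper proceeds as follows. Section \ref{sectmain} formulates the problem, and states the main theorem and the second-order expansion on which it rests. The direct and converse parts of this expansion are proved in Sections \ref{sectach} and \ref{sectconv}. Section \ref{sectred} contains the reduction from the halting problem, and Section \ref{sectconcl} draws some consequences.

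\section{Capacity of the i.i.d.\ MAC with asymmetric rate-limited CSI}\label{sectmain}

Logarithms are natural, and $v_{[n]}=(v_1,\ldots,v_n)$. We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Frobenius and trace norms of a matrix. The trace divided by the dimension is denoted by $\tau$. A $k\times k$ matrix $M$ acts letter by letter on $(\R^k)^n$, and we keep the symbol $M$ for $M\otimes I_n$.

The states $S_t$ are i.i.d.\ on a finite set $\mc S$. Transmitter $i\in\{a,b\}$ has a finite input alphabet $\mc X_i$ and a message $W_i$, uniform on $\mc W_i$. The two messages and the state sequence are mutually independent. The channel is memoryless, with finite output alphabet $\mc Y$ and transition probabilities $P(y|s,x_a,x_b)$.

\begin{definition}
For nonnegative pairs $R=(R_a,R_b)$ and $\rho=(\rho_a,\rho_b)$, an $(R,\rho,n,\eps)$-coding scheme consists of quantizers, encoders and a decoder,
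$$f_i:\mc S^n\to\mc J_i\,,\qquad \phi_i:\mc W_i\times\mc J_i\to\mc X_i^n\,,\qquad \psi:\mc S^n\times\mc Y^n\to\mc W_a\times\mc W_b\,,$$
with $|\mc J_i|\le e^{n\rho_i}$ and $|\mc W_i|\ge e^{nR_i}$, such that the average error probability is at most $\eps$ when transmitter $i$ sends $\phi_i(W_i,f_i(S_{[n]}))$.
\end{definition}

\begin{definition}
The pair $R$ is achievable with description rates $\rho$ if, for every $\eps>0$, there are $(R,\rho,n,\eps)$-coding schemes with arbitrarily large $n$. The sum capacity $C(\rho)$ is the supremum of $R_a+R_b$ over the achievable pairs.
\end{definition}

This is the model of \cite{CS}, with no nesting imposed on the descriptions. Our main result is the following.

\begin{theorem}\label{theomain}
Fix any $\beta>0$. There is no algorithm which, given finite alphabets, rational transition probabilities $P(y|s,x_a,x_b)$ and rational description rates $\rho$, returns a number within $\beta$ of $C(\rho)$. This holds even if the state is uniformly distributed on $\mc S$.
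\end{theorem}

The proof goes through a problem with no channel.

\begin{definition}
A description problem consists of an i.i.d.\ source on a finite set $\mc S$, a finite action set $\mc A$, and a reward $r:\mc S\times\mc A\times\mc A\to\R$. A code of length $n$ and rates $\rho$ is a pair $A_{[n]},B_{[n]}$ of $\mc A^n$-valued functions of $S_{[n]}$, taking at most $e^{n\rho_a}$ and $e^{n\rho_b}$ values, respectively. We denote by $F(\rho)$ the supremum of $\frac1n\sum_t\E\, r(S_t,A_t,B_t)$ over such codes of all lengths. The value of the problem is
$$v:=\sup\nolimits_\rho\,\{F(\rho)-\rho_a-\rho_b\}\,.$$
\end{definition}

We shall use the following family of description problems. Let $M$ and $\Lambda$ be rational $k\times k$ matrices with
\be\label{assume}M+M^\top\succeq2I\,,\qquad\Lambda=\Lambda^\top\,,\ee
and let $\delta\in(0,1)$ be rational. Let $G_t$ be i.i.d.\ with distribution $\mc N(0,2I_k)$. Partition $\R^k$ into finitely many cells by cutting each axis into equiprobable intervals, and let $S_t$ be the conditional mean of $G_t$ given its cell. We take enough intervals that $\E|G_t-S_t|^2\le\delta^6$. Then $S_t$ is uniform on a finite set $\mc S\subset\R^k$. Let $\mc A$ be the set of points of $\delta^3\mathbb Z^k$ whose coordinates are at most $\delta^{-3}$ in modulus, and put
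\be\label{reward}
r(s,a,b):=\tfrac k2(\log2-1)+\ip{s}{a+b}-\tfrac12|a+b|^2+\delta\ip{a}{Mb}+\delta^2\ip{a}{\Lambda a}\,.
\ee
These data can be computed from $(M,\Lambda,\delta)$ to any accuracy. Let $v_\delta$ be the value of this problem, and define
\be\label{Omega}
\Omega(M,\Lambda):=\sup_{n\ge1}\ \sup_{0\preceq K\preceq I}\ \frac1n\Big[\tfrac12\tr\big(KM(I-K)M^\top\big)+\tr(\Lambda K)\Big]\,,
\ee
where $K$ ranges over real symmetric $kn\times kn$ matrices.

\begin{theorem}\label{theoexp}
From $M$ and $\Lambda$ satisfying (\ref{assume}), one can compute positive rationals $c$ and $\delta_0$ such that
$$\big|v_\delta-\delta^2\,\Omega(M,\Lambda)\big|\le c\,\delta^{2+1/24}\qquad\text{for all rational }0<\delta\le\delta_0\,.$$
\end{theorem}

In Sections \ref{sectach} and \ref{sectconv}, the constants hidden in $\lesssim$ and $O(\cdot)$ can be computed from $M$ and $\Lambda$. They do not depend on $n$, on $\delta$, or on the code. Likewise, $\delta$ is assumed to be below a threshold computable from $M$ and $\Lambda$.

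Both parts of the proof use the same identity. Let $A,B$ be random vectors in $\R^{kn}$, jointly distributed with $G:=G_{[n]}$, with finite second moments and with $\mutinf(G;A,B)+\mutinf(A;B)<\infty$. Put $N:=G-A-B$, and let $\Delta$ be the average divergence of the conditional law of $N$ given $(A,B)$ from $\mc N(0,I)$. Writing out the two Gaussian densities gives
$$\Delta=\mutinf(G;A,B)-\tfrac{kn}2(\log2-1)-\E\ip{G}{A+B}+\tfrac12\E|A+B|^2\,.$$
Therefore,
\be\label{Psi}
\Psi:=\sum_{t}\E\,r(G_t,A_t,B_t)-\mutinf(G;A,B)-\mutinf(A;B)
=\delta\,\E\ip{A}{MB}+\delta^2\,\E\ip{A}{\Lambda A}-\mutinf(A;B)-\Delta\,.
\ee

\section{Achievability of the second-order term}\label{sectach}

We prove that $v_\delta\ge\delta^2\Omega(M,\Lambda)-O(\delta^3)$. Fix $n$ and $K$ as in (\ref{Omega}), and let $Q:=K^{1/2}M(I-K)^{1/2}$, so that $\|Q\|^2=\tr(KM(I-K)M^\top)$. Let $\xi,\xi'$ be jointly Gaussian vectors, each with law $\mc N(0,I)$, such that $\E[\xi\xi'^\top]=\delta Q$. The covariance matrix $\Sigma$ of $K^{1/2}\xi+(I-K)^{1/2}\xi'$ is $I+O(\delta)$ in operator norm. Define
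$$A:=\Sigma^{-1/2}K^{1/2}\xi\,,\qquad B:=\Sigma^{-1/2}(I-K)^{1/2}\xi'\,,\qquad G:=A+B+N\,,$$
where $N\sim\mc N(0,I)$ is independent of $(\xi,\xi')$. Then $G\sim\mc N(0,2I)$ and $\Delta=0$. Moreover,
$$\E\ip{A}{MB}=\delta\|Q\|^2+O(\delta^2n)\,,\qquad \E\ip{A}{\Lambda A}=\tr(\Lambda K)+O(\delta n)\,,$$
$$\mutinf(A;B)\le-\tfrac12\log\det(I-\delta^2QQ^\top)=\tfrac12\delta^2\|Q\|^2+O(\delta^4n)\,.$$
By (\ref{Psi}), $\Psi\ge\delta^2\big[\frac12\|Q\|^2+\tr(\Lambda K)\big]-O(\delta^3n)$.

Let $\bar A,\bar B$ be obtained by rounding each letter of $A,B$ to a nearest point of $\mc A$. The letters are centered Gaussian vectors with covariance at most $2I$, so the mean square rounding error is $O(\delta^6)$ per letter. Since $r$ is a quadratic polynomial, replacing $(G_t,A_t,B_t)$ by $(S_t,\bar A_t,\bar B_t)$ changes its mean by $O(\delta^3)$.

Now regard $(S_{[n]},\bar A,\bar B)$ as one letter of a finite alphabet, and apply the covering lemma \cite{EK} twice. First choose an $\bar A$-codeword jointly typical with the source, and then a $\bar B$-codeword jointly typical with both. This attains the above mean reward, in the limit, whenever
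$$n\rho_a>\mutinf(S_{[n]};\bar A)\,,\qquad n\rho_b>\mutinf(S_{[n]},\bar A;\bar B)\,.$$
By data processing, the two right-hand sides add up to at most $\mutinf(G;A)+\mutinf(G,A;B)=\mutinf(G;A,B)+\mutinf(A;B)$. Hence $v_\delta\ge\Psi/n-O(\delta^3)$. Taking the supremum over $n$ and $K$ proves the claim.

\section{Converse for the second-order term}\label{sectconv}

Fix a code of length $n$ and rates $\rho$, and regard $A=A_{[n]}$ and $B=B_{[n]}$ as functions of $G$. Then
$$n(\rho_a+\rho_b)\ge\ent(A)+\ent(B)=\mutinf(G;A,B)+\mutinf(A;B)\,.$$
Since $r$ is affine in $s$ and $S_t=\E[G_t|S_{[n]}]$, we also have $\E\,r(S_t,A_t,B_t)=\E\,r(G_t,A_t,B_t)$. It therefore suffices to prove
\be\label{goal}\Psi\le n\delta^2\big(\Omega(M,\Lambda)+O(\eta^{1/8})\big)\,,\qquad\eta:=\delta^{1/3}\,.\ee
The choice $K=0$ shows that $\Omega\ge0$, so we may assume that $\Psi\ge0$.

We shall repeatedly use two elementary facts. First, (\ref{assume}) gives $\ip{a}{Mb}\le\ip{a}{M(a+b)}-|a|^2$ for all vectors $a,b$, and hence
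\be\label{coercive}\ip{a}{Mb}\le O(|a+b|^2)-\tfrac16(|a|^2+|b|^2)\,.\ee
Second, let $0<\sigma\le2$, let $V$ be a random vector in $\R^{kn}$, and let $D$ be the average divergence of its conditional law given some $U$ from $\mc N(0,\sigma I)$. Then
\be\label{gauss}
\E\big|\E[V|U]\big|^2\le2\sigma D\,,\qquad \E\big\|\E[VV^\top|U]-\sigma I\big\|_1\lesssim D+\sqrt{nD}\,.
\ee
Indeed, by the maximum entropy property of Gaussian laws, a law with mean $m$ and covariance eigenvalues $\sigma\lambda_j$ has divergence at least $|m|^2/(2\sigma)+\frac12\sum_j(\lambda_j-1-\log\lambda_j)$. One then uses $|\lambda-1|\le\gamma+4(\lambda-1-\log\lambda)/\gamma$ and optimizes over $\gamma\in(0,1]$.

By (\ref{gauss}), $\E|N|^2\lesssim n+\Delta$, so that $\E|A+B|^2\lesssim n+\Delta$. Inserting (\ref{coercive}) into (\ref{Psi}) and using $\Psi\ge0$, we obtain
\be\label{apriori}\E|A|^2+\E|B|^2\lesssim n\,,\qquad\mutinf(A;B)+\Delta\lesssim\delta n\,.\ee

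The first lemma is a wringing step, which removes the strong correlations between $A$ and $B$.

\begin{lemma}\label{lemwring}
There is a finite random variable $T$, independent of $G$ given $(A,B)$, such that, with $\iota:=\mutinf(T;A,B)$,
\be\label{wring}\mutinf(A;B|T)+\eta\,\iota\le\mutinf(A;B)\,,\ee
and such that, given any value of $T$, the maximal correlation of $A$ and $B$ is at most $\sqrt\eta$. In particular, $\iota\lesssim\eta^2n$.
\end{lemma}
\proof
Choose $T$ to minimize $\mutinf(A;B|T)-\eta\ent(A,B|T)$. The minimum is attained by a finite $T$, because it is a value of the convex envelope of a continuous function on a simplex. Comparison with a constant $T$ gives (\ref{wring}), and (\ref{apriori}) then bounds $\iota$.

Condition on a value of $T$, and let $\varphi(A)$ have mean zero and variance one. Generate a sign $T'$ from $A$ with probabilities $(1\pm\gamma\varphi(A))/2$. Adjoining $T'$ to $T$ lowers the conditional mutual information by $\mutinf(T';B)$, and the conditional entropy by $\mutinf(T';A)$. By minimality, $\mutinf(T';B)\le\eta\mutinf(T';A)$. Dividing by $\gamma^2/2$ and letting $\gamma\to0$ gives $\E\big(\E[\varphi(A)|B]\big)^2\le\eta$.
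\qed

Put $L:=A+MB$. For $u,v\ge0$, introduce the auxiliary observations
$$Z_u:=uL+\sqrt u\,\xi\,,\qquad Z'_v:=vG+\sqrt v\,\xi'\,,$$
where $\xi,\xi'$ are now standard Gaussian vectors, independent of each other and of $(A,B,G,T)$. Let $a_u,b_u,g_u$ be the conditional means of $A,B,G$ given $(T,Z_u)$, and let $e(u):=\E|a_u|^2+\E|b_u|^2$. Since $(T,Z_u)-(A,B)-G$ is a Markov chain,
\be\label{weak}
\mutinf(G;T,Z_u)\lesssim\iota+un\,,\qquad\E|g_u-a_u-b_u|^2\le\E\big|\E[N|A,B]\big|^2\le2\Delta\,.
\ee

\begin{lemma}\label{lemoz}
We have
\be\label{oz}\Psi\le\int_0^\delta\E\ip{a_u}{Mb_u}\,du+\delta^2\,\E\ip{A}{\Lambda A}-\eta\iota-\Delta\,.\ee
Moreover, $\int_0^\delta e(u)\,du\lesssim\delta\eta^2n$, and $e(0)\lesssim\eta^2n$.
\end{lemma}
\proof
By the chain rule and $\mutinf(A;B|T,Z_\delta)\ge0$,
$$\mutinf(A;B|T)\ge\mutinf(A,B;Z_\delta|T)-\mutinf(A;Z_\delta|B,T)-\mutinf(B;Z_\delta|A,T)\,.$$
By \cite{GSV}, each term on the right is half the integral, over $u\in[0,\delta]$, of the corresponding minimum mean square error in estimating $L$. The first error equals $\E|A-a_u+M(B-b_u)|^2$. The other two are at most $\E|A-a_u|^2$ and $\E|M(B-b_u)|^2$. Hence
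$$\mutinf(A;B|T)\ge\int_0^\delta\E\ip{A-a_u}{M(B-b_u)}\,du=\delta\,\E\ip{A}{MB}-\int_0^\delta\E\ip{a_u}{Mb_u}\,du\,.$$
Together with (\ref{Psi}) and (\ref{wring}), this proves (\ref{oz}).

For $u\le\delta$, (\ref{gauss}) and (\ref{weak}) give $\E|a_u+b_u|^2\lesssim\eta^2n$. By (\ref{coercive}), the integrand in (\ref{oz}) is then at most $O(\eta^2n)-e(u)/6$. Since $\Psi\ge0$, the bound on the integral of $e$ follows. Finally, $e(0)\le e(u)$ by Jensen's inequality.
\qed

The next lemma extracts the matrix $K$ from the code. It also shows that a small amount of further information cannot change this matrix appreciably.

\begin{lemma}\label{lemK}
There is a matrix $K=K(T)$, with $0\preceq K\preceq I$, having the following property. Let $U$ be any random variable which determines $T$ and satisfies $\mutinf(U;A,B,G)\lesssim\eta n$. Then both the second-moment matrix and the covariance matrix of $(A,B,N)$ given $U$ are within $O(\eta^{1/4}n)$ of $\diag(K,I-K,I)$ in expected trace norm.
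\end{lemma}
\proof
Throughout the proof, $U$ determines $T$, and $\eta\le\gamma\le1$. We say that $U$ is \emph{redrawn} when it is replaced by a variable with the same conditional law given $(A,T)$ that is conditionally independent of $(B,G)$. This preserves the joint law of $(A,U)$. Afterwards, $U-(A,B)-G$ is a Markov chain, and $\mutinf(U;A,B,G)=\iota+\mutinf(U;A|T)$.

\emph{Step 1.} We claim that
\be\label{step1}\mutinf(U;A|T)\lesssim\gamma n\quad\Longrightarrow\quad\E\big|\E[A|U]\big|^2\lesssim\gamma n\,,\ee
and likewise for $B$. Redraw $U$. By (\ref{gauss}), $\E|\E[G|U]|^2\lesssim\gamma n$ and $\E|\E[N|U]|^2\le2\Delta$. By Lemmas \ref{lemwring} and \ref{lemoz},
$$\E\big|\E[B|U]\big|^2\le\E\big|\E[B|A,T]\big|^2\le e(0)+\eta\,\E|B|^2\lesssim\eta n\,.$$
As $A=G-N-B$, the claim follows.

\emph{Step 2.} Suppose that $\mutinf(U;A,B,G)\lesssim\gamma n$. Then $\mutinf(U,B;A|T)\le\mutinf(A;B|T)+\mutinf(U;A,B)\lesssim\gamma n$. Applying (\ref{step1}) to the pair $(U,B)$ gives
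$$\E\big\|\E[AB^\top|U]\big\|_1\le\E\big[\,|\E[A|U,B]|\,|B|\,\big]\lesssim\sqrt\gamma\,n\,.$$
The average divergence of the law of $N$ given $(A,B,U)$ from $\mc N(0,I)$ equals $\Delta+\mutinf(U;G|A,B)\lesssim\gamma n$. By (\ref{gauss}) and the same argument, the matrices $\E[NN^\top|U]-I$, $\E[NA^\top|U]$ and $\E[NB^\top|U]$ have expected trace norm $O(\sqrt\gamma\,n)$. So does $\E[GG^\top|U]-2I$. Write $K_a(U):=\E[AA^\top|U]$ and $K_b(U):=\E[BB^\top|U]$. Expanding $G=A+B+N$, we get
\be\label{step2}\E\|K_a(U)+K_b(U)-I\|_1\lesssim\sqrt\gamma\,n\,.\ee
In particular, $K_a(U)$ and $K_b(U)$ are each within $O(\sqrt\gamma\,n)$, in expected trace norm, of the matrix obtained by truncating their eigenvalues at $1$.

\emph{Step 3.} We claim that, if $\mutinf(U;A,B,G)\lesssim\eta n$, then
\be\label{step3}\E\|K_a(U)-K_a(T)\|_1\lesssim\eta^{1/4}n\,.\ee
Redraw $U$. By (\ref{step2}) for $U$ and for $T$, it is enough to prove (\ref{step3}) with $K_b$ in place of $K_a$. Let $\Theta_0(U)$ be the matrix sign of $K_b(U)-K_b(T)$, and let $\Theta(U):=\Theta_0(U)-\E[\Theta_0(U)|T]$. This matrix has operator norm at most $2$, and
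$$\E\|K_b(U)-K_b(T)\|_1=\E\ip{B}{\Theta(U)B}\,.$$
Put $q:=\lceil\eta^{-1/2}\rceil$. Draw $U_1,\ldots,U_q$ from the law of $U$ given $(B,T)$, conditionally independently of each other and of $(A,G)$. Let $\bar\Theta$ be the average of the $\Theta(U_j)$. Then $\E\ip{B}{\bar\Theta B}=\E\ip{B}{\Theta(U)B}$. Since $U-(A,T)-B$ is a Markov chain and $\E[\Theta(U)|T]=0$, Lemma \ref{lemwring}, applied entry by entry, gives
$$\E\|\bar\Theta\|^2\le\E\big\|\E[\Theta(U)|B,T]\big\|^2+q^{-1}\E\|\Theta(U)\|^2\le(\eta+q^{-1})\,\E\|\Theta(U)\|^2\lesssim\sqrt\eta\,n\,.$$
Also, $\mutinf(U_{[q]};A,B,G)\le\iota+q\mutinf(U;B|T)\lesssim\sqrt\eta\,n$. So Step 2 applies to $U_{[q]}$ with $\gamma=\sqrt\eta$. Splitting $K_b(U_{[q]})$ into its truncation and the remainder, we obtain
$$\E\ip{B}{\bar\Theta B}=\E\tr\big(\bar\Theta K_b(U_{[q]})\big)\le\sqrt{kn\,\E\|\bar\Theta\|^2}+O(\eta^{1/4}n)\lesssim\eta^{1/4}n\,.$$
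This proves (\ref{step3}).

Let $K$ be $K_a(T)$ with its eigenvalues truncated at $1$. Steps 2 and 3 give the assertion on second moments. The conditional mean of $(A,B,N)$ has mean square $O(\eta n)$ by (\ref{step1}) and (\ref{gauss}), which gives the assertion on covariances.
\qed

Let $\Phi:=K+M(I-K)$. If $(A,B,N)$ had covariance exactly $\diag(K,I-K,I)$, then $\Phi$ would be the cross-covariance of $L$ and $G$. The key step is to show that $Z_u$ yields essentially no better estimate of $G$ than the linear one, $\Phi^\top Z_u$. We first need a fact about matrices.

\begin{lemma}\label{lemmatrix}
Let $\Sigma,\Sigma^0$ be positive semidefinite matrices with $kn\times kn$ blocks indexed by $\{L,G\}$. Assume that $\Sigma^0$ has operator norm $O(1)$, and that $\Sigma^0_{GG}=2I$ and $\Sigma^0_{LG}=\Phi$. Put $h:=\|\Sigma-\Sigma^0\|_1$. Then, for $0<\sigma\le2$,
$$\|\Sigma_{LG}\|^2\le\|\Phi\|^2+\|\Sigma_{LL}\|\,\|\Sigma_{GG}-\sigma I\|+O\big(h+\sqrt{nh}\big)\,.$$
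\end{lemma}
\proof
Let $P_L,P_G$ be the two block rows of $\Sigma^{1/2}$, and let $\Pi$ be the orthogonal projection onto the row space of $P_G$. Define $P^0_L,P^0_G,\Pi^0$ in the same way from $\Sigma^0$. The nonzero eigenvalues of $P_G^\top P_G$ are those of $\Sigma_{GG}$. Hence
$$\|\Sigma_{LG}\|^2=\sigma\|P_L\Pi\|^2+\tr\big(P_L^\top P_L(P_G^\top P_G-\sigma\Pi)\big)\le2\|P_L\Pi\|^2+\|\Sigma_{LL}\|\,\|\Sigma_{GG}-\sigma I\|\,.$$
The Powers--St\o rmer inequality \cite{PS} states that $\|\Sigma^{1/2}-(\Sigma^0)^{1/2}\|^2\le h$. The rows of $P^0_G/\sqrt2$ are orthonormal, so $\|\Pi^0(I-\Pi)\|^2=\|(P_G^0-P_G)(I-\Pi)\|^2/2\le h/2$. Since the rank of $\Pi$ is at most that of $\Pi^0$, also $\|(I-\Pi^0)\Pi\|^2\le h/2$. Therefore
$$\|P_L\Pi\|\le\|P_L-P_L^0\|+\|P^0_L\Pi^0\|+\|P^0_L(I-\Pi^0)\Pi\|\le\|\Phi\|/\sqrt2+O(\sqrt h)\,,$$
and the claim follows because $\|\Phi\|\lesssim\sqrt n$.
\qed

\begin{lemma}\label{leminterp}
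For $0<u\le\delta$,
$$\E|g_u|^2\le u\,\E\|\Phi\|^2+O(\mc E_u)\,,\qquad\mc E_u:=u\eta^{1/8}n+\frac{\iota+u\,e(u)}\eta\,.$$
\end{lemma}
\proof
We interpolate between the observations $Z_u$ and $Z'_\eta$. For $\theta\in[0,1]$, let $U_\theta:=(T,Z_{u(1-\theta)},Z'_{\eta\theta})$, and
$$\psi(\theta):=\mutinf(L,G;U_\theta|T)-\tfrac{kn}2\log(1+2\eta\theta)\,.$$
The subtracted term is $\mutinf(G;Z'_{\eta\theta})$. Thus
\be\label{ends}\psi(0)\le\tfrac u2\E|L|^2\,,\qquad\psi(1)=-\mutinf(T;Z'_\eta)\ge-\iota\,.\ee

Let $\Sigma$ be the covariance matrix of $(L,G)$ given $U_\theta$. The partial derivatives of the mutual information in the two signal-to-noise ratios are $\frac12\E\tr\Sigma_{LL}$ and $\frac12\E\tr\Sigma_{GG}$. Its Hessian has entries $-\frac12\E\|\Sigma_{ij}\|^2$, for $i,j\in\{L,G\}$. These are the formulas of \cite{GSV,PP}, applied for each value of $T$; all moments are finite here. With $\sigma:=2/(1+2\eta\theta)$, they give
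\be\label{first}\psi'(0)=-\tfrac u2\big(\E|L|^2-\E|a_u+Mb_u|^2\big)-\tfrac\eta2\E|g_u|^2\,,\ee
$$\psi''(\theta)=\tfrac12\E\Big[2u\eta\|\Sigma_{LG}\|^2-u^2\|\Sigma_{LL}\|^2-\eta^2\|\Sigma_{GG}-\sigma I\|^2\Big]+\eta^2\sigma\,\big(kn\sigma-\E\tr\Sigma_{GG}\big)\,.$$

We have $\mutinf(U_\theta;A,B,G)\lesssim\iota+un+\eta n\lesssim\eta n$, so Lemma \ref{lemK} applies to $U_\theta$. Let $\Sigma^0$ be the covariance that $(L,G)$ would have if $(A,B,N)$ had covariance $\diag(K,I-K,I)$. Then $\E\|\Sigma-\Sigma^0\|_1\lesssim\eta^{1/4}n$. Lemma \ref{lemmatrix} and the inequality $2xy\le x^2+y^2$ show that the first term of $\psi''$ is at most $u\eta\big(\E\|\Phi\|^2+O(\eta^{1/8}n)\big)$.

For the second term, note that $G$ given $Z'_{\eta\theta}$ is Gaussian with covariance $\sigma I$. By (\ref{gauss}) and (\ref{weak}),
$$kn\sigma-\E\tr\Sigma_{GG}=\E\big|\E[G|U_\theta]-\E[G|Z'_{\eta\theta}]\big|^2\le2\sigma\mutinf(G;T,Z_{u(1-\theta)}|Z'_{\eta\theta})\lesssim\iota+un\,.$$
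Here we used that conditioning on $Z'_{\eta\theta}$, a noisy version of $G$, cannot increase the mutual information.

Now insert these bounds, together with (\ref{ends}) and (\ref{first}), into $\psi(1)\le\psi(0)+\psi'(0)+\frac12\sup_\theta\psi''(\theta)$. This yields
$$\tfrac\eta2\E|g_u|^2\le\tfrac{u\eta}2\E\|\Phi\|^2+O\big(\iota+u\,e(u)+u\eta^{9/8}n\big)\,,$$
which is the claim.
\qed

We can now prove (\ref{goal}). Consider the linear estimates $\ell_a:=KZ_u$ and $\ell_b:=(I-K)M^\top Z_u$, whose sum is $\Phi^\top Z_u$. By Lemma \ref{lemK} with $U=T$,
$$\E\ip{g_u}{\Phi^\top Z_u}=u\,\E\ip{\Phi G}{L}=u\,\E\|\Phi\|^2+O(u\eta^{1/4}n)\,.$$
Also, $\E|\Phi^\top Z_u|^2=u\,\E\|\Phi\|^2+O(u^2n)$. Lemma \ref{leminterp} therefore gives $\E|g_u-\Phi^\top Z_u|^2\lesssim\mc E_u$. By (\ref{weak}) and (\ref{coercive}),
\be\label{nonlinear}\E\ip{a_u-\ell_a}{M(b_u-\ell_b)}\le O\big(\E|a_u+b_u-\Phi^\top Z_u|^2\big)\le O(\mc E_u+\Delta)\,.\ee
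Put $m:=\E\tr(KM(I-K)M^\top)$. As above, each of the three quantities
$$\E\ip{\ell_a}{Mb_u}=u\,\E\ip{KL}{MB}\,,\qquad\E\ip{a_u}{M\ell_b}=u\,\E\ip{A}{M(I-K)M^\top L}\,,\qquad\E\ip{\ell_a}{M\ell_b}$$
equals $um+O(u\eta^{1/4}n)$. Expanding (\ref{nonlinear}) gives $\E\ip{a_u}{Mb_u}\le um+O(\mc E_u+\Delta)$.

By Lemma \ref{lemoz} and $\delta=\eta^3$, we have $\int_0^\delta\mc E_u\,du\lesssim\delta^2\eta^{1/8}n+\eta^2\iota$. By Lemma \ref{lemK}, $\E\ip{A}{\Lambda A}=\E\tr(\Lambda K)+O(\eta^{1/4}n)$. Substitution into (\ref{oz}) yields
$$\Psi\le\delta^2\Big[\frac m2+\E\tr(\Lambda K)\Big]+O(\delta^2\eta^{1/8}n)-\big(\eta-O(\eta^2)\big)\iota-\big(1-O(\delta)\big)\Delta\,.$$
The bracket is at most $n\Omega(M,\Lambda)$, and the last two terms are nonpositive for small $\delta$. This proves (\ref{goal}), and completes the proof of Theorem \ref{theoexp}.

\textbf{Remark 1:} The Hessian in Lemma \ref{leminterp} involves conditional covariances, and these may have very large eigenvalues, as happens when $Z_u$ is about to decode part of a codeword. Lemma \ref{lemK} controls them only in trace norm. This suffices because their squares enter $\psi''$ with the favorable sign. \hfill$\diamond$

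\section{Reduction from the halting problem}\label{sectred}

In a finite two-player game, a referee draws one question for each player from a rational distribution, and decides from the questions and the answers whether the players win. In an entangled strategy, the players answer by measuring their parts of a shared finite-dimensional quantum state. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{theorem}[\cite{JNVWY}]\label{theomip}
From a Turing machine one can compute a finite two-player game with the following properties. If the machine halts, the game is won with probability $1$ by projective measurements on a finite-dimensional maximally entangled state. If it does not halt, no entangled strategy wins with probability greater than $1/2$.
\end{theorem}

For a graph on $d\ge2$ vertices, with adjacency matrix $w$ and no loops, define
\be\label{alpha}\alpha:=\sup\Big\{\sum_i\tau(P_i)-\sum_{i,j}w_{ij}\,\tau(P_iP_j)\Big\}\,.\ee
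The supremum is over real symmetric matrices $0\preceq P_i\preceq I$ of any common size. The expression is affine in each $P_i$, so the $P_i$ may be taken to be projections. The graph in the next proof is a version of the game graph of \cite{MRV}.

\begin{lemma}\label{lemalpha}
No algorithm approximates $\alpha$ to a given accuracy for every graph.
\end{lemma}
\proof
Take the game of Theorem \ref{theomip}. We may assume that the two question sets are disjoint. Let $q$ be the total number of questions and $p$ the number of answers. The vertices are the pairs $(x,y)$ of a question and an answer. Join two distinct vertices if they have the same question. Join them also if their questions are asked together with positive probability and their answers lose. For projections, with $T_x:=\sum_yP_{x,y}$, the expression in (\ref{alpha}) equals
\be\label{sos}q-\sum_x\tau\big((T_x-I)^2\big)-2\sum_{\{i,j\}\ \mathrm{losing}}\tau(P_iP_j)\,.\ee

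On a maximally entangled state, measurement operators $E$ and $E'$ give the probability $\tau(EE'^\top)$. If the machine halts, transposing the second player's projections therefore makes (\ref{sos}) equal to $q$. The matrices can be made real by doubling their size. Hence $\alpha=q$.

Conversely, suppose that (\ref{sos}) is at least $q-\eps$, with $\eps\le1$. Let $R_x:=\max(T_x,1)^{-1/2}$, and replace $P_{x,y}$ by $R_xP_{x,y}R_x$. Add the positive part of $I-T_x$ to the operator of one answer. This produces a measurement for every question. Since $1-\max(t,1)^{-1/2}\le|t-1|/2$, each operator moves by at most $2\sqrt\eps$ in the norm $\tau(E^2)^{1/2}$. On a maximally entangled state these measurements lose with probability at most $p^2(\eps+4\sqrt\eps)\le5p^2\sqrt\eps$. Thus $\alpha\le q-1/(100p^4)$ if the machine does not halt, and approximating $\alpha$ would decide halting.
\qed

\begin{lemma}\label{lemOmega}
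No algorithm approximates $\Omega(M,\Lambda)$ to a given accuracy for all rational $M,\Lambda$ satisfying (\ref{assume}).
\end{lemma}
\proof
Take a graph as above, with degrees $d_i$, and an integer $\kappa\ge2d$. Put $k:=2d$ and define, on $\R^d\otimes\R^2$,
$$H:=w\otimes I_2+I_d\otimes\begin{pmatrix}2d&0\\0&d\end{pmatrix},\qquad
J:=\kappa\,\diag(1,\ldots,d)\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\Gamma:=\diag(2d_i-2)\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $M:=H+J$ and $\Lambda:=-\frac14(\Gamma+MM^\top-M^\top M)$. Since $H\succeq I$ and $J$ is antisymmetric, (\ref{assume}) holds.

Write $K=(I+O)/2$, so that $O$ ranges over symmetric contractions. Direct expansion shows that the bracket in (\ref{Omega}) equals
\be\label{expand}nc_0-\tfrac18\big(\mc P(O)+\mc Q(O)\big)\,,\ee
where $c_0:=(\|M\|^2+\|J\|^2)/8$ is computed with the $k\times k$ matrices, and
$$\mc P(O):=\tfrac12\|OJ+JO\|^2+\tr\big((I-O^2)JJ^\top\big)\,,\qquad\mc Q(O):=\tr(OHOH)+\tr(\Gamma O)\,.$$

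Suppose first that $O$ anticommutes with $J$. Then it commutes with $J^2$, and is therefore block diagonal. Its $d$ blocks have the form $\left(\begin{smallmatrix}X_i&Y_i\\Y_i&-X_i\end{smallmatrix}\right)$, with $X_i$ and $Y_i$ symmetric $n\times n$ contractions. Put $\tilde{\mc Q}(O):=\mc Q(O)+2d^2\tr(I-O^2)$. Multiplying out,
$$\frac{\tilde{\mc Q}(O)}n=4d^3+\Big[d^2\sum_i\tau(X_i^2)+2\sum_{i,j}w_{ij}\tau(X_iX_j)\Big]+2\sum_{i,j}w_{ij}\tau(Y_iY_j)+4\sum_i(d_i-1)\tau(Y_i)\,.$$
The square bracket is nonnegative, because $d^2I+2w\succeq0$. With $P_i:=(I+Y_i)/2$ and $c_1:=4d^3+4d-2\sum_id_i$, the remaining terms add up to
$$c_1-8\Big(\sum_i\tau(P_i)-\sum_{i,j}w_{ij}\tau(P_iP_j)\Big)\,.$$
Thus $\tilde{\mc Q}(O)\ge n(c_1-8\alpha)$. If we choose $X_i=0$ and take the $P_i$ to be projections, then $O^2=I$ and $\mc P(O)=0$. Hence $\Omega\ge c_0-c_1/8+\alpha$.

Now let $O$ be any symmetric contraction, and put
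$$O':=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\theta J/\kappa}\,O\,e^{\theta J/\kappa}\,d\theta\,.$$
The integrand is periodic, and its derivative is $e^{\theta J/\kappa}(JO+OJ)e^{\theta J/\kappa}/\kappa$. It follows that $O'$ is a symmetric contraction which anticommutes with $J$, and that $\|O-O'\|\le\pi\sqrt{2\mc P(O)}/\kappa$. Moreover, $\tr(I-O^2)\le\mc P(O)/\kappa^2$, and $|\tilde{\mc Q}(O)-\tilde{\mc Q}(O')|\le c_2\sqrt n\,\|O-O'\|$. Here $c_2$, and $c_3$ below, are computable from the graph and do not depend on $\kappa$ or $n$. Therefore,
$$\mc P(O)+\mc Q(O)\ge\tfrac12\mc P(O)-\frac{\pi c_2}\kappa\sqrt{2n\mc P(O)}+n(c_1-8\alpha)\ge n\Big(c_1-8\alpha-\frac{8c_3}{\kappa^2}\Big)\,.$$
By (\ref{expand}), we have shown that
$$0\le\Omega(M,\Lambda)-\big(c_0-c_1/8+\alpha\big)\le c_3/\kappa^2\,.$$
Since $\kappa$ can be taken as large as we wish, the claim follows from Lemma \ref{lemalpha}.
\qed

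\noindent{\bf Proof of Theorem \ref{theomain}}\ \
By Theorem \ref{theoexp} and Lemma \ref{lemOmega}, no algorithm approximates $v_\delta$ to a given accuracy from $(M,\Lambda,\delta)$. We show that an algorithm as in Theorem \ref{theomain} would provide one.

Adding an integer to $r$ shifts $F$ and $v$ by that integer, so we may assume that $r\ge0$. Given a positive integer $\mu$, compute an integer $m\ge2$ and rationals $p(s,a,b)\in[0,1]$ such that
$$|2p(s,a,b)\log m-\mu\,r(s,a,b)|\le1\qquad\text{for all }s,a,b\,.$$
Consider the MAC whose state is the source $S_t$, and whose two input alphabets are $\mc A\times\{1,\ldots,m\}$. Each transmitter thus sends an action and a packet. When the state is $s$ and the actions are $a$ and $b$, the receiver gets both packets with probability $p(s,a,b)$, and an erasure symbol otherwise. We claim that
\be\label{CF}|C(\rho)-\mu F(\rho)|\le2\qquad\text{for all }\rho\,.\ee

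For the lower bound, choose the actions by repeated use of a fixed description code of length $n$ and rates $\rho$. On blocks of $n$ letters, the packets then see a memoryless MAC. With independent uniform packets, each user achieves the rate $\frac1n\sum_t\E\,p(S_t,A_t,B_t)\log m$. Hence $C(\rho)\ge\mu F(\rho)-1$.

For the upper bound, take any $(R,\rho,n,\eps)$-coding scheme. For each fixed message pair, its two action sequences form a description code of rates $\rho$. By Fano's inequality,
$$(1-\eps)n(R_a+R_b)-\log2\le\sum_t\ent(Y_t)\le n\log2+2\log m\sum_t\E\,p(S_t,A_t,B_t)\le n\big(\mu F(\rho)+2\big)\,.$$
This proves (\ref{CF}).

An algorithm as in Theorem \ref{theomain} would therefore give $F(\rho)$ to within $(\beta+2)/\mu$, for every $\mu$ and every rational $\rho$. The function $F$ is nondecreasing in each $\rho_i$, and is constant in $\rho_i$ for $\rho_i\ge\log|\mc S|$. Maximizing $F(\rho)-\rho_a-\rho_b$ over a fine finite grid would then give $v_\delta$ to any accuracy, a contradiction.
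\qed

\section{Consequences and Concluding Remarks}\label{sectconcl}

Theorem \ref{theomain} shows how far the formula of \cite{CY} can be taken. Let $C_\ell(\rho)$ be the maximum of $\frac1\ell\mutinf(X_{[\ell]};Y_{[\ell]}|S_{[\ell]})$, where $X_t$ is the pair of inputs. The maximum is over quantizers $f_i$ on $\mc S^\ell$ with at most $e^{\ell\rho_i}$ values, and over input laws of the form $\pi_a(\cdot|f_a(s_{[\ell]}))\,\pi_b(\cdot|f_b(s_{[\ell]}))$. Each $C_\ell(\rho)$ is computable. It is achievable by \cite{CY}, applied to blocks of $\ell$ letters, and Fano's inequality gives the converse bound $C(\rho)\le\sup_\ell C_\ell(\rho)$. So $C(\rho)=\sup_\ell C_\ell(\rho)$.

\begin{corollary}
Fix $\beta>0$, and consider instances as in Theorem \ref{theomain}.
\begin{enumerate}
\item No algorithm finds, for every instance, a quantizer block-length $\ell$ with $C_\ell(\rho)\ge C(\rho)-\beta$.
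\item No algorithm enumerates, for every instance, a sequence of upper bounds on $C(\rho)$ whose infimum is at most $C(\rho)+\beta$.
\end{enumerate}
\end{corollary}
\proof
In the first case, computing $C_\ell(\rho)$ would approximate $C(\rho)$ to within $\beta+1$. In the second, enumerate the upper bounds and the $C_\ell(\rho)$ in parallel, until two of them are certified to differ by less than $\beta+1$. Both contradict Theorem \ref{theomain}.
\qed

\textbf{Remark 2:} In the broadcast network of \cite{CPC}, one node observes a source and sends separate messages to two nodes, which then act. The value $v$ of a description problem is the support function of the empirical coordination region of this network, in the direction $(r,-1,-1)$. By Theorem \ref{theoexp} and Lemma \ref{lemOmega}, this support function cannot be approximated algorithmically. Hence no single-letter expression with computable cardinality bounds describes that region in general. \hfill$\diamond$

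It is instructive to compare the three information structures. With fixed symbolwise quantizers, conditioning on the past states leaves a product policy for the present letter, and this is the basis of the converse in \cite{CY}. With nested block descriptions, the better informed encoder knows what the other has been told, and no rate is needed to correlate the two. With separate block descriptions, correlation has the price $\mutinf(A;B)$ in (\ref{Psi}). The reward that this price buys depends on how the two codebooks are placed relative to each other across the whole block, and the matrix $K$ records exactly this.

Our result concerns algorithms that must handle all finite alphabets, and descriptions that are delivered before transmission. We have not shown that uncomputability persists for alphabets of one fixed size, nor that some single channel with rational parameters has a sum capacity which is not a computable number. Both questions remain open.

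\end{document}
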